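\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\allowdisplaybreaks
\title{Channel-Adaptive Backlog Bounds for Bandit-Based Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transmitter serves a queue by choosing a rate in $[0,1]$ in each slot, and learns only whether the random channel capacity supported that rate. Let $\eps=\mu-\lambda$ be the unknown slack between the largest throughput $\mu$ and the arrival rate $\lambda$. Wijewardena, Asgari and Neely obtained a time-average expected backlog of $O(\log^{3.5}(1/\eps)/\eps^3)$ and a worst-case lower bound of $\Omega(1/\eps^2)$. We give one parameter-free policy whose backlog adapts to the channel. At every time, its expected backlog is at most a universal constant times an explicit integral of the throughput gap, which lies between $1/(4\eps)$ and $1/\eps^2$. The backlog is $o(1/\eps^2)$ on every fixed channel and $O(1/\eps)$ on every piecewise analytic channel. Its limiting time average is at most $\lambda(1-\mu)/\eps$. Converse results show that these three bounds are optimal, and that the integral gives the local minimax order when the near-optimal sets of rates shrink polynomially. Finally, for any countable list of channel classes, a single policy matches every regular backlog rate that is achievable when the class and $\eps$ are both known, up to constant factors.
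\end{abstract}

\section{Introduction}
A link that does not know its channel must experiment with transmission rates, and data accumulate while it does so. Wijewardena, Asgari and Neely~\cite{WAN} modeled this as a queueing bandit with a continuum of rates and ACK/NACK feedback. Their main theorem treats unknown slack $\eps$. It bounds the time-average expected backlog by $O(\log^{3.5}(1/\eps)/\eps^3)$ over all horizons, and by $130/\eps$ in the limit. They also proved a lower bound of $\Omega(1/\eps^2)$, and conjectured that it is attainable up to logarithmic factors.

The channels in that lower bound depend on $\eps$: each hides a peak of width about $\eps$ in a long plateau of the throughput curve. A transmitter that knows the channel has backlog $O(1/\eps)$. Worst-case analysis does not say where a given channel lies between these two orders, or whether one policy can be optimal for easy and hard channels together. This paper addresses both questions.

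The second question has a negative answer for cumulative regret, where no algorithm adapts optimally to unknown smoothness~\cite{LC,Hadiji}. A queue behaves differently. It only needs a rate whose throughput exceeds the arrival rate, and a proposed rate can be checked by using it. We show that this check is cheap enough to let infinitely many methods of proposing rates share one queue.

\noindent\textbf{Contributions:} All upper bounds below are attained by the same policy.
\begin{enumerate}
\item We bound the expected backlog at every time by an integral $\Gamma(\eps)$ of the throughput gap. The backlog is $o(1/\eps^2)$ on every fixed channel, and $O(1/\eps)$ on every piecewise analytic one. Since $\Gamma(\eps)\le1/\eps^2$, the conjecture of~\cite{WAN} is a special case.
\item We replace the limiting bound $130/\eps$ by $\lambda(1-\mu)/\eps\le1/(4\eps)$. This is the exact minimax value for every pair $(\lambda,\mu)$.
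\item We prove a converse in a neighborhood of an arbitrary channel. With the upper bound, it identifies local minimax rates $\Theta(\eps^{\alpha-2})$ for all $\alpha\in[0,1]$. We also show that $o(1/\eps^2)$ cannot be replaced by any faster rate.
\item We show that knowing $\eps$ and knowing which of countably many classes contains the channel are together worth only constant factors. The classes are arbitrary.
\end{enumerate}
Except in the limiting bound, we have not optimized constants, and they are large. Our policy uses the observed arrivals. The converse of~\cite{WAN} allows this, although the algorithms there do not do so.

\subsection{Related Work}
The closest work is~\cite{WAN}, and Table~\ref{tab} compares the results. Queueing bandits with finitely many servers were introduced in~\cite{KSJS}. The largest time-average backlog was studied as a cost of learning in~\cite{FLW}, and policies that exploit empty periods appear in~\cite{SSM,LK}. Our feedback is that of posted pricing~\cite{KL}. Our converse localizes the hidden-peak argument of~\cite{KL,WAN}.

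For continuum-armed bandits without a queue, bounds that depend on the size of near-optimal sets go back to~\cite{AOS,KSU}, and our tree search is an elimination scheme of that kind. Bounds expressed through the gap function and its level sets appear in~\cite{BCG,PP}. Locatelli and Carpentier~\cite{LC} showed that extra information about the reward function can restore adaptivity. Here the arrivals supply such information.

Feng, Ma and Zhu~\cite{FMZ} minimize regret relative to a known threshold, given a low-regret algorithm for one class. They sample a candidate from that algorithm's trajectory and test it sequentially. We use both ideas. Our threshold and class are unknown, and we must control the backlog of a queue without logarithmic losses. Sharing a doubling budget among many procedures is Levin's universal search~\cite{Levin}. Tests that may run forever are classical~\cite{Robbins}, and our limiting bound is a drift argument in the style of Kingman~\cite{Kingman}.

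\begin{table}[t]
\centering\small
\caption{Backlog with unknown $\eps$. Lower bounds hold under the conditions of Section~\ref{sec:converse}.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Setting & Upper bound in~\cite{WAN} & This paper & Lower bound\\
\midrule
Worst case & $O(\log^{3.5}(1/\eps)/\eps^3)$ & $O(1/\eps^2)$ & $\Omega(1/\eps^2)$~\cite{WAN}\\
Any fixed channel & same & $o(1/\eps^2)$ & no faster rate\\
Near a channel with exponent $\alpha$ & same & $O(\eps^{\alpha-2})$ & $\Omega(\eps^{\alpha-2})$\\
Piecewise analytic channel & same & $O(1/\eps)$ & $\Omega(1/\eps)$\\
Limiting time average & $130/\eps$ & $\lambda(1-\mu)/\eps$ & $\lambda(1-\mu)/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $[x]_+=\max\{x,0\}$. Logarithms are natural. The Lebesgue measure of a set $\mathcal A$ is $|\mathcal A|$, and its cardinality is $\#\mathcal A$.

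\section{System Model}
In slot $t\ge1$, an amount $A(t)$ of data arrives and the transmitter picks $V(t)\in[0,1]$. The service is $S(t)=V(t)\ind\{V(t)\le C(t)\}$, where $C(t)$ is the capacity. With the \emph{increment} $X(t)=A(t)-S(t)$, the backlog satisfies $Q(1)=0$ and
\begin{equation}\label{eq:lindley}
Q(t+1)=[Q(t)+X(t)]_+=\max_{0\le s\le t}\sum_{u=s+1}^tX(u).
\end{equation}
A policy chooses $V(t)$ from the arrivals up to slot $t$, the earlier acknowledgments $\ind\{V(u)\le C(u)\}$, and private randomness. The criterion of~\cite{WAN} is
\[
G=\sup_{H\ge1}\frac1H\sum_{t=1}^H\E\{Q(t)\}.
\]
We bound the larger quantity $\sup_t\E\{Q(t)\}$ from above, and $G$ from below. The assumptions are those of~\cite{WAN}.
\begin{enumerate}
\item[\textbf{A1}] The sequences $A(t)$ and $C(t)$ are i.i.d., independent of each other, and take values in $[0,1]$. Their laws are unknown, and $\lambda=\E\{A(1)\}$.
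\item[\textbf{A2}] Let $p(r)=\PP\{C(1)\ge r\}$, $g(r)=rp(r)$ and $\mu=\max_rg(r)$. The slack $\eps=\mu-\lambda$ is positive.
\end{enumerate}
A \emph{channel} is a nonincreasing left-continuous function $p:[0,1]\to[0,1]$ with $p(0)=1$. An \emph{environment} is a channel together with an arrival law. The \emph{gap} is $\Delta(r)=\mu-g(r)$, and $r$ is \emph{optimal} if $\Delta(r)=0$. We take $\eps$ to be the exact slack. Our explicit upper bounds decrease in $\eps$, so they also hold with a lower bound on the slack in its place.

\begin{lemma}\label{lem:lip}
The function $g$ is upper semicontinuous, so $\mu$ is attained. For $r\le r'$ we have $g(r')-g(r)\le r'-r$.
\end{lemma}
\begin{proof}
The function $p$ is nonincreasing and left-continuous, hence upper semicontinuous. As in~\cite[Lemma~2]{WAN}, $g(r')-g(r)\le(r'-r)p(r)$.
\end{proof}

For a finite sequence $x=(x_1,\dots,x_n)$, define its \emph{residue} and its \emph{peak} by
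\[
W(x)=\max_{0\le s\le n}\Big\{\sum_{u=s+1}^nx_u+\sqrt{n-s}\Big\},\qquad W^*(x)=\max_{0\le k\le n}W(x_1,\dots,x_k).
\]
Without the square root, $W$ would be the backlog in~\eqref{eq:lindley}. The square root will pay for occasional probing slots.

\begin{lemma}\label{lem:W}
Both $W$ and $W^*$ are subadditive under concatenation. Appending an entry in $[-1,1]$ increases $W^*$ by at most $2$.
\end{lemma}
\begin{proof}
A suffix of $xy$ is either a suffix of $y$, or a suffix of $x$ followed by $y$. The square root is subadditive, so $W(xy)\le W(x)+W(y)$. Maximizing over prefixes gives the claim for $W^*$. A single entry has peak at most $2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_u=A_u-S_u$, where all $A_u,S_u\in[0,1]$ are independent. Put $Y_k=\sum_{u\le k}X_u$, $M_k=Y_k-\E\{Y_k\}$ and $M_n^*=\max_{k\le n}|M_k|$. For $x,y,a,h>0$:
\begin{enumerate}
\item $\PP\{\max_{k\le n}M_k\ge x\}\le e^{-x^2/n}$, the same holds for $-M$, and $\E\{(M_n^*)^2\}\le2n$.
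\item $\PP\{M_k\ge x+yk\text{ for some }k\}\le e^{-4xy}$.
\item If $\E\{X_u\}\le-a$ for all $u$, then $\E\{W(X_1,\dots,X_n)\}\le1/a$.
\item If the $X_u$ have a common mean, then on the event $\max_{k\le n}Y_k\le h$ we have $W^*(X_1,\dots,X_n)\le h+2M_n^*+\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(\theta M_k-k\theta^2/4)$ is a supermartingale for each real $\theta$. Its maximal inequality with $\theta=\pm2x/n$ and $\theta=4y$ gives the tail bounds. Doob's inequality gives the second moment, since each $X_u$ has variance at most $1/2$.

For part 3, let $M'_k$ be the centered sum of the last $k$ terms. Then $W\le\max_k(M'_k-ak/2)+\max_k(\sqrt k-ak/2)$. The first maximum has mean at most $1/(2a)$ by part 2, and the second is at most $1/(2a)$.

For part 4, let $s\le k\le n$. If the common mean is nonpositive, then $Y_k-Y_s\le M_k-M_s$. Otherwise $Y_k-Y_s\le h-M_s$.
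\end{proof}

\noindent\textbf{Organization.} Section~\ref{sec:unknown} gives the policy and the main theorem. Section~\ref{sec:converse} contains the converse results. Section~\ref{sec:known} compares the policy with policies that know $\eps$ and the channel class.

\section{Unknown $\eps$}\label{sec:unknown}
The policy is built from \emph{searches}, which propose rates, and \emph{trials}, which check them. A \emph{core} shares a budget among the searches. An outer layer probes the channel sparsely and eventually takes over from the core.

\medskip\noindent\textbf{Trials.} Let $\eta=2^{-J}$ with $J\ge0$ an integer. The procedure $\mathrm{Trial}(r,\eta)$ transmits at rate $r$ and stops at the first $n\ge1$ for which the sum of its first $n$ increments exceeds
\begin{equation}\label{eq:boundary}
\ell(n)=\frac1\eta\Big(4-\frac s4-\frac{s^{3/4}}2\Big),\qquad s=\eta^2n.
\end{equation}
It may run forever. The term $s^{3/4}$ makes late stopping unlikely for every $r$. Without it, a rate whose drift equals the slope of the boundary would be rejected at a heavy-tailed time.

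\medskip\noindent\textbf{Searches.} A search is a sequence of randomized procedures $\mathcal S_0,\mathcal S_1,\dots$. A call of $\mathcal S_J$ uses at least one and finitely many slots, relies only on observations from those slots, and returns a finite list $\mathcal L$ of rates. Its \emph{cost} is
\[
W^*(\text{increments of the call})+2^J(1+\#\mathcal L).
\]
The search \emph{solves the environment at cost $B$} if there is a $J$ such that
\begin{enumerate}
\item[(i)] with probability at least $0.9$, the list of $\mathcal S_J$ contains a rate $r$ with $g(r)\ge\lambda+2^{-J}$;
\item[(ii)] the expected costs of $\mathcal S_0,\dots,\mathcal S_J$ sum to at most $B$.
\end{enumerate}
Our \emph{library} contains two families of searches.

\emph{$\mathrm{Rand}(n)$, for $n\ge1$.} Each call spends one slot at rate $0$ and returns $n$ independent uniform rates.

\emph{$\mathrm{Tree}(m,\beta)$, for integers $m\ge0$ and $\beta\ge1$.} Let $h_j=2^{-m-\lfloor j/\beta\rfloor}$, and let $\mathcal R_j$ be the set of multiples of $h_j$ in $[0,1]$. The call $\mathcal S_J$ works through levels $j=0,\dots,J$. At level $0$ it tests every point of $\mathcal R_0$. At level $j+1$ it tests the points of $\mathcal R_{j+1}$ within distance $h_j$ of a point that passed level $j$. A level-$j$ test of $x$ uses rate $x$ for up to
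\[
n=3(J-j+1)4^j
\]
slots. It stops and fails as soon as the sum of its increments exceeds $2^{1-j}n$, and otherwise it passes. The call returns the points that pass level $J$.

Give $\mathrm{Tree}(0,1)$ weight $1/4$, and give the other searches fixed positive weights with sum at most $1/4$. The remaining weight $1/2$ is used in Section~\ref{sec:known}.

\medskip\noindent\textbf{Algorithm 1 (Core).} For stages $k=1,2,\dots$, go through the finitely many searches whose weight $w$ satisfies $w2^k\ge1$. With each, make the following \emph{attempt} with budget $b=w2^k$.
\begin{enumerate}
\item For $J=0,1,\dots$, call $\mathcal S_J$ afresh, and then run $\mathrm{Trial}(r,2^{-J})$ for each returned rate $r$ in turn.
\item Keep the total cost of the calls in this attempt. During a call, count its current peak. When it returns, add $2^J(1+\#\mathcal L)$ before running any trial. Abort the attempt as soon as the total exceeds $b$.
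\end{enumerate}
Each call costs at least $1$, so an attempt is either aborted or enters a trial that never stops.

\medskip\noindent\textbf{Algorithm 2 (Full policy).} For $n=1,2,\dots$:
\begin{enumerate}
\item In the \emph{probe} slot $n^2$, use a uniform random rate.
\item Put $d=\lfloor n^{1/5}\rfloor$ and $\mathcal B_k=((k-1)/d,k/d]$ for $1\le k\le d$. Compute
\[
\hat\lambda=\frac1n\sum_{i=1}^nA(i^2),\qquad \hat g_k=\frac dn\sum_{i=1}^nS(i^2)\ind\{V(i^2)\in\mathcal B_k\},
\]
and let $\hat k$ maximize $\hat g_k$.
\item \emph{Block $n$} consists of the $2n$ slots strictly between $n^2$ and $(n+1)^2$. If $\hat g_{\hat k}\ge\hat\lambda+8/d$, the block is \emph{certified}, and each of its slots uses a fresh uniform rate from $\mathcal B_{\hat k}$. Otherwise its slots go to Algorithm~1, which resumes where it paused and sees only its own slots.
\end{enumerate}

\subsection{Performance Bounds of the Algorithm}
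Define
\begin{equation}\label{eq:Gamma}
\Gamma(\eps)=\int_0^1\left(\frac{1+\log(1+\Delta(r)/\eps)}{\eps+\Delta(r)}\right)^2dr.
\end{equation}
Call a channel \emph{piecewise analytic} if $[0,1]$ splits into finitely many intervals such that, on the interior of each, $p$ agrees with a function that is real-analytic on a neighborhood of its closure. Examples are capacities with finitely many values, uniform capacities, and Rayleigh fading capped at a maximal rate, where $p(r)=\exp(-(e^{ar}-1)/\mathrm{SNR})$.

\begin{theorem}\label{thm:main}
Algorithm~2 has the following properties.
\begin{enumerate}
\item In every environment,
\[
\sup_{t\ge1}\E\{Q(t)\}\lesssim\Gamma(\eps),\qquad\text{and}\qquad\frac1{4\eps}\le\Gamma(\eps)\le\frac1{\eps^2}.
\]
\item For every fixed channel, $\sup_t\E\{Q(t)\}=o(1/\eps^2)$ as $\eps\to0$, uniformly over arrival laws. If the channel is piecewise analytic, or its optimal rates have positive measure, then
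\[
\sup_{t\ge1}\E\{Q(t)\}\le c_p/\eps
\]
for all $\eps$, where $c_p$ depends only on the channel.
\item In every environment,
\[
\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\E\{Q(t)\}\le\frac{\lambda(1-\mu)}{\eps}\le\frac1{4\eps}.
\]
\end{enumerate}
\end{theorem}

Part 1 charges a rate according to how close it is to optimal. This gives every exponent between $1$ and $2$.

\begin{corollary}\label{cor:margin}
If $\alpha\in[0,1]$ and $|\{\Delta\le s\}|\le\kappa s^\alpha$ for all $s\ge\eps$, then $\sup_t\E\{Q(t)\}\lesssim\kappa\eps^{\alpha-2}$.
\end{corollary}
\begin{proof}
Split~\eqref{eq:Gamma} over $\{\Delta\le\eps\}$ and the sets $\{2^{k-1}\eps<\Delta\le2^k\eps\}$, $k\ge1$. This gives $\Gamma(\eps)\lesssim\sum_{k\ge0}\kappa(2^k\eps)^\alpha(k+1)^24^{-k}\eps^{-2}\lesssim\kappa\eps^{\alpha-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We state three lemmas, derive the theorem from them, and then prove the first. The other two are proved in Appendix~\ref{app:upper}. The first lemma says that the policy inherits the cost of any search in its library, however the other searches behave.

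\begin{lemma}\label{lem:key}
Consider any countable library whose weights sum to at most $1$. If a search of weight $w$ solves the environment at cost $B$, then Algorithm~2 satisfies
\[
\sup_t\E\{Q(t)\}\lesssim B/w+1/\eps.
\]
\end{lemma}

Say that $\mathrm{Tree}(m,\beta)$ \emph{tracks} an optimal rate $r^*$ if, on one fixed side of $r^*$, the point $y_j\in\mathcal R_j$ nearest to $r^*$ satisfies $\Delta(y_j)\le2^{-j}$ for all $j\ge0$. We allow $y_j=r^*$. In the rest of this section, $J$ is the least integer with $2^{-J}\le\eps/2$, so $\eps<4\cdot2^{-J}$.

\begin{lemma}\label{lem:tree}
If $\mathrm{Tree}(m,\beta)$ tracks an optimal rate, then it solves the environment at a cost
\[
B\lesssim\sum_{j=0}^J(J-j+1)^22^jN_j,\qquad N_j=\#\{x\in\mathcal R_j:\Delta(x)\le7\cdot2^{-j}\}.
\]
\end{lemma}

For block $n$, put $\bar g_k=d\int_{\mathcal B_k}g$. Let $\mathcal E_n$ be the event that $|\hat\lambda-\lambda|>1/d$ or that $|\hat g_k-\bar g_k|>1/d$ for some $k$.

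\begin{lemma}\label{lem:probe}
We have $\sum_nn^3\PP\{\mathcal E_n\}\lesssim1$. Outside $\mathcal E_n$, the following hold: $\bar g_{\hat k}\ge\mu-4/d$; if block $n$ is certified, then $\bar g_{\hat k}\ge\lambda+\eps/3$; and if $12/d\le\eps$, then block $n$ is certified.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}-1}
The bound $\Gamma\le1/\eps^2$ follows from $\log(1+x)\le x$. An optimal rate satisfies $r^*\ge\mu\ge\eps$, and Lemma~\ref{lem:lip} gives $\Delta\le\eps$ on $[r^*-\eps,r^*]$. Hence $\Gamma\ge1/(4\eps)$.

By Lemma~\ref{lem:lip}, $\mathrm{Tree}(0,1)$ tracks $r^*$ from the left. The same lemma shows that each positive $x$ counted by $N_j$ has $\Delta\le8\cdot2^{-j}$ on $(x-2^{-j},x]$. Thus $N_j\le1+2^j|\{\Delta\le8\cdot2^{-j}\}|$, and Lemma~\ref{lem:tree} gives
\[
B\lesssim2^J+\int_0^1\sum_{j=0}^{j(r)}(J-j+1)^24^j\,dr\lesssim\frac1\eps+\int_0^1(J-j(r)+1)^24^{j(r)}\,dr,
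\]
where $j(r)$ is the largest $j\le J$ with $\Delta(r)\le8\cdot2^{-j}$.

We have $\eps+\Delta(r)\le12\cdot2^{-j(r)}$, so $4^{j(r)}\le144/(\eps+\Delta(r))^2$. If $j(r)<J$, then $\Delta(r)>4\cdot2^{-j(r)}>2^{J-j(r)}\eps$. In all cases, therefore, $J-j(r)\le\log_2(1+\Delta(r)/\eps)$. It follows that $B\lesssim\Gamma(\eps)$, and Lemma~\ref{lem:key} with $w=1/4$ completes the proof.

\subsubsection{Proof of Theorem~\ref{thm:main}-2}
Let $\mathcal M$ be the set of optimal rates. If $|\mathcal M|>0$, fix $n\ge3/|\mathcal M|$. The list of $\mathrm{Rand}(n)$ meets $\mathcal M$ with probability at least $1-e^{-3}$. This search therefore solves the environment at a cost $B\lesssim n2^J\lesssim n/\eps$, and Lemma~\ref{lem:key} gives the bound $c_p/\eps$.

If $|\mathcal M|=0$, the integrand of $\eps^2\Gamma(\eps)$ is at most $1$ and tends to $0$ almost everywhere. Dominated convergence and part 1 give $o(1/\eps^2)$.

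It remains to treat a piecewise analytic channel with $|\mathcal M|=0$. Then $\Delta$ vanishes identically on no piece, so $\mathcal M$ is finite. On each side of each $r^*\in\mathcal M$ that lies in $[0,1]$, the gap is locally between two positive multiples of $|r-r^*|^q$, for some integer $q\ge0$. On the left side $q\ge1$, by Lemma~\ref{lem:lip}.

Let $\beta\ge1$ be the largest of these orders, and fix an $r^*$ and a side attaining it. Near $r^*$ on that side, $\Delta(r)\le L|r-r^*|^\beta$ for some $L$. Since $h_j\le2^{1-m}2^{-j/\beta}$, the search $\mathrm{Tree}(m,\beta)$ tracks $r^*$ once $m$ is large enough. Fix such an $m$.

By lower semicontinuity, $\Delta$ has a positive lower bound outside any neighborhood of $\mathcal M$. Hence $\Delta(r)\ge c\operatorname{dist}(r,\mathcal M)^\beta$ on $[0,1]$ for some $c>0$. The points counted by $N_j$ thus lie within $(7/c)^{1/\beta}2^{-j/\beta}$ of $\mathcal M$, and they are at least $2^{-m}2^{-j/\beta}$ apart. So $\sup_jN_j$ is finite and depends only on the channel. Lemmas~\ref{lem:tree} and~\ref{lem:key} give the bound $c_p/\eps$.

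\subsubsection{Proof of Theorem~\ref{thm:main}-3}
Let $\phi(x)=\sum_{k\ge0}[x-k]_+$. This function is convex and nondecreasing, with $\phi([x]_+)=\phi(x)$. For $x\ge0$ it satisfies
\[
\phi(x+1)-\phi(x)=x+1,\qquad\phi(x)-\phi(x-1)=x.
\]
Fix $\delta\in(0,\eps)$. Call a slot \emph{regular} if it lies in a block $n$ for which $12/d\le\eps$, $4/d\le\delta$, and $\mathcal E_n$ does not occur. This is determined before the slot begins.

In a regular slot, given the past, $A(t)$ and $S(t)$ are independent, with means $\lambda$ and $\bar g\ge\mu-\delta$ by Lemma~\ref{lem:probe}. Replacing them by independent Bernoulli variables with the same means can only increase the mean of the convex function $\phi(Q(t)+A(t)-S(t))$. The conditional drift of $\phi(Q(t))$ is therefore at most
\[
\lambda(1-\bar g)(Q(t)+1)-\bar g(1-\lambda)Q(t)\le\lambda(1-\mu+\delta)-(\eps-\delta)Q(t).
\]
In any other slot the drift is at most $Q(t)+1$, which exceeds the right side by at most $2Q(t)+1$. Summing and using $\phi\ge0=\phi(Q(1))$, we get
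\[
(\eps-\delta)\sum_{t=1}^H\E\{Q(t)\}\le H\lambda(1-\mu+\delta)+\sum_{t=1}^H\E\{(2Q(t)+1)\ind\{t\text{ is not regular}\}\}.
\]
In the last sum, the probes contribute $O(\sqrt H)$ by part 1. The finitely many blocks with small $d$ contribute $O(1)$. The events $\mathcal E_n$ also contribute $O(1)$, by $Q(t)\le t$ and Lemma~\ref{lem:probe}. Divide by $H$, let $H\to\infty$, and then let $\delta\to0$. Finally, $\lambda+(1-\mu)\le1$ gives $\lambda(1-\mu)\le1/4$.

\subsubsection{Proof of Lemma~\ref{lem:key}}
We need the following properties of a trial, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:trial}
Let $\tau\le\infty$ be the duration of $\mathrm{Trial}(r,\eta)$, and let $X_1,X_2,\dots$ be its increments.
\begin{enumerate}
\item If $g(r)\ge\lambda+\eta$, then $\PP\{\tau=\infty\}\ge0.99$.
\item For every $r$ and $n$, $\E\{W(X_1,\dots,X_{\min\{n,\tau\}})\}\lesssim1/\eta$.
\end{enumerate}
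\end{lemma}

\emph{The core alone.} Suppose first that Algorithm~1 receives every slot. We may give each call and each trial its own independent sequence of arrivals and capacities, since this does not change the law of the process.

Consider an attempt with the successful search and a budget $b\ge10B$. By Markov's inequality, the calls up to the level in (i) cost more than $b$ with probability at most $0.1$. So with probability at least $0.8$ they fit the budget and the last list contains a rate as in (i). The trial of the first such rate never stops with probability at least $0.99$. Hence, given the past, the attempt is aborted with probability at most $1/4$.

Let $k^*$ be the least $k$ with $w2^k\ge10B$. Since $B\ge1$, we have $2^{k^*}\le20B/w$. Moreover,
\begin{equation}\label{eq:reach}
\PP\{\text{stage }k\text{ is reached}\}\le4^{-[k-k^*]_+}.
\end{equation}

Let $R_n$ be the residue of the first $n$ increments of the core. By Lemma~\ref{lem:W}, $R_n$ is at most the sum of the residues of the calls and trials, each truncated at time $n$. In an attempt with budget $b\ge1$, the peaks of the calls sum to at most $b+2\le3b$, and the values $1/\eta$ of the trials sum to at most $b$. The starting time, rate and parameter of a trial are determined before it starts. By Lemma~\ref{lem:trial}-2, its truncated residue has conditional mean $\lesssim1/\eta$. The budgets in stage $k$ sum to at most $2^k$. Thus~\eqref{eq:reach} yields
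\begin{equation}\label{eq:core}
\sup_n\E\{R_n\}\lesssim\sum_{k\ge1}2^k4^{-[k-k^*]_+}\lesssim B/w.
\end{equation}

\emph{The full policy.} Divide the slots other than probes into three types:
\begin{itemize}
\item type 1: slots given to the core;
\item type 2: slots of a certified block $n$ for which $\mathcal E_n$ does not occur;
\item type 3: the remaining slots.
\end{itemize}
Let $D$ be the total number of type-3 slots. By Lemma~\ref{lem:probe}, $\E\{D\}\le\sum_n2n\PP\{\mathcal E_n\}\lesssim1$.

Suppose an interval of slots contains $q\ge1$ probes and $n_i$ slots of type $i$. The blocks between those probes contain at least $q(q-1)$ slots. Hence
\[
q\le1+\sqrt{n_1}+\sqrt{n_2}+\sqrt{n_3},
\]
which also holds if $q=0$. Each increment is at most $1$, so~\eqref{eq:lindley} gives
\[
Q(t+1)\le1+W(x^{(1)})+W(x^{(2)})+2D,
\]
where $x^{(i)}$ lists the type-$i$ increments up to slot $t$.

Now condition on the data of all probes. This fixes the type of every slot and leaves the inputs of the other slots i.i.d. The length of $x^{(1)}$ is then deterministic, so~\eqref{eq:core} applies to it. The entries of $x^{(2)}$ are independent with means at most $-\eps/3$, so Lemma~\ref{lem:conc}-3 bounds the mean of $W(x^{(2)})$ by $3/\eps$. This proves Lemma~\ref{lem:key}.

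\section{Converse Result}\label{sec:converse}
The lower bounds in this section use Bernoulli arrivals. Their proofs are in Appendix~\ref{app:lower}.

\subsection{Preliminary Constructions}
Let $\mathrm{kl}(a,b)$ be the divergence between Bernoulli laws with means $a$ and $b$. We use the standard bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The next lemma selects one hiding place that works for all small modifications of a channel, which allows the construction to be iterated.

\begin{lemma}\label{lem:hide}
Fix a policy, an arrival law with mean $\lambda$, and numbers $\delta\in(0,1]$ and $K>0$. Let $p_0$ be a channel with $rp_0(r)\le\lambda-\delta$ for all $r$. Let $\mathcal I_1,\dots,\mathcal I_m$ be disjoint intervals, with $m\ge16$. There is an index $i$ such that
\[
G\ge\frac m{512K\delta}-1
\]
on every channel $p$ that equals $p_0$ outside $\mathcal I_i$ and satisfies, for $r\in\mathcal I_i$,
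\[
rp(r)\le\lambda+\delta,\qquad\mathrm{kl}(p_0(r),p(r))\le K\delta^2.
\]
\end{lemma}

\subsection{Converse Bound}
\begin{theorem}\label{thm:lower}
Every policy satisfies the following.
\begin{enumerate}
\item Take any channel, with throughput $g$, maximum $\mu$ and gap $\Delta$. Let $0<\theta\le1-\mu$ and $0<\eps\le\min\{\mu,\theta\}/2$. Suppose that
\[
\nu=|\{r\ge\mu+\theta:\Delta(r)\le\eps\}|\ge34\eps/\mu.
\]
Then there is an environment with slack $\eps$, whose throughput is uniformly within $2\eps$ of $g$, in which $G\ge2^{-14}\mu^2\theta\nu/\eps^2-1$.
\item For every function $\omega$ with $\omega(\eps)\to0$ as $\eps\to0$, there is one fixed channel on which $G\ge\omega(\eps)/\eps^2$ along a sequence of slacks tending to $0$.
\item On every channel with $0<\mu<1$, Bernoulli arrivals give $G\ge c_\mu/\eps$ for all small $\eps$, where $c_\mu>0$.
\item If $A(t)$ is Bernoulli$(\lambda)$ and $C(t)$ is Bernoulli$(\mu)$, with $\lambda<\mu$, then
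\[
\liminf_{H\to\infty}\frac1H\sum_{t=1}^H\E\{Q(t)\}\ge\frac{\lambda(1-\mu)}\eps.
\]
\end{enumerate}
\end{theorem}

Parts 2 and 3 show that both rates in Theorem~\ref{thm:main}-2 are optimal, and part 4 shows that Theorem~\ref{thm:main}-3 is exact. Parts 3 and 4 apply even to policies that know the environment. Part 1 gives the following local optimality.

\begin{corollary}
Fix a channel for which every optimal rate fails with positive probability, and $|\{\Delta\le s\}|=\Theta(s^\alpha)$ as $s\to0$, for some $\alpha\in[0,1]$. Consider the environments with slack $\eps$ whose throughput is uniformly within $2\eps$ of $g$. As $\eps\to0$, the minimax value of $G$ over this set is $\Theta(\eps^{\alpha-2})$, and Algorithm~2 attains this order.
\end{corollary}
\begin{proof}
The gap $\Delta'$ of such an environment satisfies $\Delta'\ge\Delta-4\eps$. Thus $\{\Delta'\le s\}\subseteq\{\Delta\le5s\}$ for $s\ge\eps$, and Corollary~\ref{cor:margin} gives the upper bound.

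The optimal rates form a compact set, and each exceeds $\mu$. By lower semicontinuity, there is a $\theta>0$ with $\{\Delta\le\eps\}\subseteq[\mu+\theta,1]$ for all small $\eps$. Apply Theorem~\ref{thm:lower}-1 if $\alpha<1$, and Theorem~\ref{thm:lower}-3 if $\alpha=1$.
\end{proof}

Every exponent occurs. For $\alpha>0$ take $g(r)=\frac\alpha4(1-|1-2r|^{1/\alpha})$, which is concave with $g(0)=0$ and $g'(0)=1/2$, and so comes from a channel. For $\alpha=0$ take $g(r)=\min\{r,1/4\}\ind\{r\le1/2\}$ modified to $g(r)=r/2$ on $[0,1/2]$ and $g(r)=1/4$ on $[1/2,1]$; that is, $g(r)=\min\{r/2,1/4\}$.

\section{Known $\eps$}\label{sec:known}
We now compare Algorithm~2 with policies that are told the slack and a class containing the channel. Call $f:(0,1]\to[1,\infty)$ a \emph{regular rate} if $\eta f(\eta)$ is nonincreasing and at least $1$. Examples are $c\eta^{-a}\log^b(e/\eta)$ with $c,a\ge1$ and $b\ge0$. A set $\mathcal C$ of channels \emph{admits} $f$ if, for every $\eta$, some policy $\pi_\eta$ has $G\le f(\eta)$ in all environments with channel in $\mathcal C$ and slack at least $\eta$.

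\begin{theorem}\label{thm:known}
Let $\mathcal C_1,\mathcal C_2,\dots$ be any sets of channels, and suppose that $\mathcal C_i$ admits the regular rate $f_i$. The library can be enlarged so that Algorithm~2 still satisfies Theorem~\ref{thm:main} and, for every $i$ and every environment with channel in $\mathcal C_i$,
\[
\sup_{t\ge1}\E\{Q(t)\}\lesssim i^2f_i(\eps/256).
\]
\end{theorem}

In particular, suppose each class has a known-$\eps$ minimax backlog of order $\eps^{-a_i}\log^{b_i}(1/\eps)$, with $a_i\ge1$ and $b_i\ge0$. Then one policy attains all these orders without knowing $i$ or $\eps$. The theorem also turns a time-average guarantee into a guarantee at each time.

\begin{proof}
We turn each pair $(\mathcal C_i,f_i)$ into a search and give it weight $1/(4i^2)$. These weights sum to less than $1/2$, so Lemma~\ref{lem:key} and Theorem~\ref{thm:main} remain valid. The idea is to show $\pi_\eta$ slightly inflated arrivals. If it keeps up with them, it must often use rates with a margin over the true arrivals.

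\emph{The search.} Drop the index $i$. For $\eta=2^{-J}$, write $f=f(\eta)$, $H=\lceil2f/\eta\rceil+1$ and $y=4000f$. The call $\mathcal S_J$ consists of $1000$ independent rounds of the following form.
\begin{enumerate}
\item Use rate $0$, and in each slot toss a coin with head probability $1-A(t)$. Let $D$ be the index of the first head. If there is no head in $1/\eta$ slots, end the round.
\item Put $\rho=\min\{1,16\eta D\}$. Run a fresh copy of $\pi_\eta$ for $H-1$ slots, showing it the arrivals $A'=A+\rho(1-A)$. Let $Z(1)=0,Z(2),\dots$ be the queue driven by these arrivals. End the round if $Z$ exceeds $y$.
\item Draw $U\in\{1,\dots,H-1\}$ with probabilities proportional to $H-U$. Add the $U$-th rate used in step 2 to the list.
\end{enumerate}

\emph{Cost.} Step 1 has peak at most $2/\eta$. Since $A\le A'$, step 2 has peak at most $y+1+\sqrt H$. Now $1/\eta\le f$ and $H\le4f/\eta\le4f^2$. So in every environment the cost of $\mathcal S_J$ is $\lesssim f(2^{-J})$. By regularity, $\sum_{j\le J}f(2^{-j})\le2f(2^{-J})$.

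\emph{Success.} Let the channel be in $\mathcal C$, and choose $J$ with $128\eta\le\eps<256\eta$. The untruncated variable $D$ is geometric with parameter $q=1-\lambda\ge\eps$. A union bound and Markov's inequality show that $Dq\in[1/4,4]$ with probability at least $1/2$. Condition on such a value of $D$. Then $D\le1/(32\eta)$, so step 2 is reached with $\rho=16\eta D$. The inflated arrivals are i.i.d. in $[0,1]$, with mean
\[
\lambda'=\lambda+\rho q\in[\lambda+4\eta,\lambda+64\eta].
\]
Their slack lies in $[\eta,256\eta]$, so the guarantee of $\pi_\eta$ applies to $Z$. For the analysis, let $\pi_\eta$ run forever.

Let $\sigma$ be the first time that $Z>y$. The conditional drift of $Z$ is always at least $-256\eta$, and $256\eta H\le y/2$. On $\{\sigma\le H\}$, each of $Z(\sigma),\dots,Z(\sigma+H-1)$ thus has conditional mean at least $y/2$. Hence
\[
\PP\{\sigma\le H\}\frac{Hy}2\le\sum_{t=1}^{2H}\E\{Z(t)\}\le2Hf,
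\]
and $\PP\{\sigma\le H\}\le1/1000$.

Next, $Z(t)\ge\sum_{u<t}(A'(u)-S(u))$. Summing over $t\le H$ and taking expectations gives
\[
\sum_{u=1}^{H-1}(H-u)\big(\lambda'-\E\{g(V(u))\}\big)\le Hf.
\]
Therefore $\E\{g(V(U))\}\ge\lambda'-2f/(H-1)\ge\lambda+3\eta$. As $g\le\lambda+256\eta$, the event $g(V(U))\ge\lambda+\eta$ has probability at least $2/255$.

A round thus lists such a rate with probability at least $\frac12(\frac2{255}-\frac1{1000})>\frac1{300}$. Some round does so with probability at least $1-e^{-10/3}>0.9$. The search solves the environment at a cost $B\lesssim f(\eta)\le f(\eps/256)$. Lemma~\ref{lem:key} finishes the proof, because $1/\eps\le f(\eps/256)$.
\end{proof}

\section{Conclusion}
One policy, with no knowledge of the slack or the channel, has a backlog governed by the size of the near-optimal sets of rates. On every piecewise analytic channel its backlog has the order of an informed transmitter's, and its limiting bound is exactly minimax. Any regular rate achievable with knowledge of $\eps$ and a channel class is achievable without that knowledge. We have not determined whether the logarithm in~\eqref{eq:Gamma} is needed for channels with irregular near-optimal sets. The sharp constant in the worst-case transient backlog, and extensions to several queues, are not addressed here.

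\begin{thebibliography}{99}
\bibitem{WAN} M. Wijewardena, K. Asgari, and M. J. Neely, ``Bandit-based rate adaptation for a single-server queue,'' arXiv:2512.12016, 2025.
\bibitem{LC} A. Locatelli and A. Carpentier, ``Adaptivity to smoothness in X-armed bandits,'' in \emph{Proc. COLT}, 2018.
\bibitem{Hadiji} H. Hadiji, ``Polynomial cost of adaptation for X-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{KSJS} S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai, ``Regret of queueing bandits,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{FLW} D. Freund, T. Lykouris, and W. Weng, ``Quantifying the cost of learning in queueing systems,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{SSM} T. Stahlbuhk, B. Shrader, and E. Modiano, ``Learning algorithms for minimizing queue length regret,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{LK} J. Lee and C. Kim, ``A parameter-free best-of-both-worlds policy for queueing bandits,'' arXiv:2611.02431, 2026.
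\bibitem{KL} R. Kleinberg and T. Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc. FOCS}, 2003.
\bibitem{AOS} P. Auer, R. Ortner, and C. Szepesv\'ari, ``Improved rates for the stochastic continuum-armed bandit problem,'' in \emph{Proc. COLT}, 2007.
\bibitem{KSU} R. Kleinberg, A. Slivkins, and E. Upfal, ``Multi-armed bandits in metric spaces,'' in \emph{Proc. STOC}, 2008.
\bibitem{BCG} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{PP} M. Potfer and V. Perchet, ``Instance-dependent stochastic Lipschitz bandit,'' arXiv:2605.29748, 2026.
\bibitem{FMZ} Q. Feng, T. Ma, and R. Zhu, ``Satisficing regret minimization in bandits: Constant rate and light-tailed distribution,'' arXiv:2406.06802, 2024.
\bibitem{Levin} L. A. Levin, ``Universal sequential search problems,'' \emph{Probl. Inf. Transm.}, 1973.
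\bibitem{Robbins} H. Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, 1970.
\bibitem{Kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, 1962.
\end{thebibliography}

\appendices
\section{Proofs for Section~\ref{sec:unknown}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:tree}}
Consider a call $\mathcal S_I$ with $I\le J$, and a test of $x$ at level $j\le I$. Put $\delta=2^{-j}$ and $l=I-j+1$. The test has length $n$ with $\delta^2n=3l$, and threshold $2\delta n$. Lemma~\ref{lem:conc} gives three facts.
\begin{enumerate}
\item[(a)] If $g(x)\ge\lambda-\delta$, failure requires $\max_{k\le n}M_k>\delta n$. This has probability at most $e^{-3l}$.
\item[(b)] If $\Delta(x)>7\delta$, then $g(x)<\lambda-3\delta$, because $\eps\le4\delta$. Passing requires $M_n<-\delta n$, which has probability at most $e^{-3}<1/20$.
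\item[(c)] For every $x$, the partial sums until the test ends are at most $2\delta n+1$. The mean peak is at most $2\delta n+1+2\sqrt{2n}+\sqrt n\lesssim l2^j$.
\end{enumerate}

\emph{Success.} The grids are nested, so $y_{j+1}$ lies between $y_j$ and $r^*$. It is thus within $h_j$ of $y_j$, and is tested whenever $y_j$ passes. By (a), in the call $\mathcal S_J$ all of $y_0,\dots,y_J$ pass with probability at least $1-\sum_{l\ge1}e^{-3l}>0.9$. Also $g(y_J)\ge\mu-2^{-J}\ge\lambda+2^{-J}$. This proves (i).

\emph{Cost.} Let $t_j$ be the expected number of level-$j$ tests in $\mathcal S_I$. Then $t_0=N_0$, since $\Delta\le1$. By (b), at most $N_j+t_j/20$ points pass level $j$ in expectation. Each leads to at most five tests, since $h_{j+1}\ge h_j/2$. So
\[
2^{j+1}t_{j+1}\le10\cdot2^jN_j+\tfrac12\,2^jt_j.
\]
Multiply by $I-j$, sum over $j<I$, add the level-$0$ term, and rearrange. This gives
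\[
\sum_{j=0}^I(I-j+1)2^jt_j\lesssim\sum_{j=0}^I(I-j+1)2^jN_j.
\]
By (c) and Lemma~\ref{lem:W}, the mean peak of the call is bounded by a constant times the left side. The remaining cost has mean at most $2^I(1+t_I)$, and $N_I\ge1$ because $y_I$ is counted. So the mean cost of $\mathcal S_I$ is bounded by a constant times the right side. Summing over $I\le J$ proves (ii).

\subsection{Proof of Lemma~\ref{lem:probe}}
Each $\hat g_k$ is an average of $n$ i.i.d. variables in $[0,d]$ with mean $\bar g_k$. Hoeffding's inequality gives
\[
\PP\{\mathcal E_n\}\le2(d+1)e^{-2n/d^4}\le4ne^{-2n^{1/5}},
\]
which proves the first claim.

If $r^*\ge2/d$, then $[r^*-2/d,r^*]$ contains some $\mathcal B_k$, and Lemma~\ref{lem:lip} gives $\max_k\bar g_k\ge\mu-2/d$. Otherwise $\mu<2/d$ and this inequality is trivial. Outside $\mathcal E_n$ we therefore have $\hat g_{\hat k}\ge\mu-3/d$ and $\bar g_{\hat k}\ge\mu-4/d$.

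Certification implies $\bar g_{\hat k}\ge\lambda+6/d$. Hence $\eps\ge6/d$, and $\bar g_{\hat k}-\lambda\ge\eps-4/d\ge\eps/3$. Finally, if $\eps\ge12/d$, then $\hat g_{\hat k}-\hat\lambda\ge\eps-4/d\ge8/d$.

\subsection{Proof of Lemma~\ref{lem:trial}}
Extend the increments beyond $\tau$ by continuing at rate $r$. Put $a=g(r)-\lambda$, so that $Y_n=-an+M_n$ in the notation of Lemma~\ref{lem:conc}.

Since $s^{3/4}\le1/4+3s/4$, we have $\ell(n)+\eta n\ge31/(8\eta)+3\eta n/8$. If $a\ge\eta$, Lemma~\ref{lem:conc}-2 gives $\PP\{\tau<\infty\}\le e^{-93/16}<0.01$. This is part 1.

For part 2, consider first the event $\tau=\infty$. If $a<\eta/4$, it has probability zero, because $Y_n/n\to-a$ and $\ell(n)/n\to-\eta/4$. If $a\ge\eta/4$, its contribution is at most $4/\eta$ by Lemma~\ref{lem:conc}-3.

Now consider $\tau<\infty$. All partial sums up to $\tau$ are at most $5/\eta$. By Lemma~\ref{lem:conc}-4, the residue in question is at most $5/\eta+2M^*_\tau+\sqrt\tau$. Let $n_k=2^k/\eta^2$ and $\mathcal D_k=\{2n_k<\tau\le4n_k\}$. On $\mathcal D_k$ we have $Y_{n_k}\le\ell(n_k)$ and $Y_\tau>\ell(\tau)$. The drift cancels in the difference of the two averages, so for $k\ge10$,
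\[
\frac{M_\tau}\tau-\frac{M_{n_k}}{n_k}>\frac{\ell(\tau)}\tau-\frac{\ell(n_k)}{n_k}
\ge\eta\Big(\frac{1-2^{-1/4}}2\,2^{-k/4}-4\cdot2^{-k}\Big)\ge\frac{\eta2^{-k/4}}{20}.
\]
This forces $M^*_{4n_k}\ge\eta n_k2^{-k/4}/40$. By Lemma~\ref{lem:conc}-1, whatever the value of $a$,
\[
\PP\{\mathcal D_k\}\le2\exp(-2^{k/2}/6400).
\]
Split $\{\tau<\infty\}$ into $\{\tau\le2n_{10}\}$ and the events $\mathcal D_k$, $k\ge10$. The Cauchy--Schwarz inequality and $\E\{(M_n^*)^2\}\le2n$ give
\[
\E\{(2M^*_\tau+\sqrt\tau)\ind\{\tau<\infty\}\}\lesssim\sqrt{n_{10}}+\sum_{k\ge10}\sqrt{n_k\PP\{\mathcal D_k\}}\lesssim\frac1\eta.
\]

\section{Proofs for Section~\ref{sec:converse}}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:hide}}
Let $H=\lfloor m/(128K\delta^2)\rfloor$. If $H=0$ the claimed bound is negative, so assume $H\ge1$. Let $T_i$ count the slots $t\le H$ with $V(t)\in\mathcal I_i$. Choose $i$ with $\E_0\{T_i\}\le H/m$, where $\E_0$ refers to $p_0$. This choice does not depend on $p$.

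By the chain rule, the divergence between the laws of the $H$-slot history under $p_0$ and under $p$ is at most $K\delta^2\E_0\{T_i\}\le1/128$. Pinsker's inequality bounds their total variation distance by $1/16$. Under $p$ we thus have $\E\{T_i\}\le H/m+H/16\le H/8$.

Under $p$, the mean increment at rate $r$ is at least $\delta-2\delta\ind\{r\in\mathcal I_i\}$. So $\E\{Q(t)\}\ge\delta(t-1)-\delta H/4$ for $t\le H$. Averaging gives $G\ge\delta(H-2)/4\ge m/(512K\delta)-1$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\subsubsection{Part 1}
The set defining $\nu$ is closed. Going greedily from left to right, choose points $x_0<\dots<x_m$ in it, at least $2\eps/\mu$ apart, with $m+1\ge\mu\nu/(2\eps)$. Then $m\ge16$ and $m\ge\mu\nu/(4\eps)$. For $1\le i\le m$, put $\mathcal I_i=(x_{i-1},x_i]$ and
\[
p_0(r)=\min\Big\{p(r),\frac{\mu-\eps}r\Big\},\qquad p_i(r)=\max\Big\{p_0(r),\frac{\mu+\eps}{x_i}\ind\{r\le x_i\}\Big\},
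\]
with $p_0(0)=1$. These are channels. We have $p_0(x_j)=(\mu-\eps)/x_j$ for all $j$, and the spacing gives $p_0(x_{i-1})\ge(\mu+\eps)/x_i$. So $p_i=p_0$ outside $\mathcal I_i$.

Wherever the two differ, $p_i=(\mu+\eps)/x_i$ and $0<p_i-p_0\le2\eps/x_i$. At such points,
\[
\mathrm{kl}(p_0,p_i)\le\frac{4\eps^2}{(\mu+\eps)(x_i-\mu-\eps)}\le\frac{8\eps^2}{\mu\theta}.
\]
The throughput of $p_i$ has maximum $\mu+\eps$ and lies between $g-\eps$ and $g+2\eps$. Apply Lemma~\ref{lem:hide} with $\lambda=\mu$, $\delta=\eps$ and $K=8/(\mu\theta)$.

\subsubsection{Part 2}
We build channels $p_n$ whose throughput has maximum $\mu_n\in[1/4,1/3]$ and equals $\mu_n$ on a closed interval $\mathcal P_n\subseteq[1/2,1]$ of positive length. Start with $p_1(r)=\min\{1,1/(4r)\}$, $\mu_1=1/4$ and $\mathcal P_1=[1/2,1]$.

Given $p_n$, choose a small $\delta_n>0$, with $\delta_1\le1/24$ and $\delta_n\le\delta_{n-1}/4$ for $n\ge2$. We require that $\mathcal P_n$ contain $m_n=\lfloor|\mathcal P_n|/(12\delta_n)\rfloor\ge16$ disjoint intervals of the form $(a,a+12\delta_n]$. A further smallness condition appears below. Apply Lemma~\ref{lem:hide} to $p_n$ and these intervals, with $\lambda_n=\mu_n+\delta_n$, $\delta=\delta_n$ and $K=86$. Let $\mathcal I^{(n)}=(a,b]$ be the interval it selects, and let $x$ be its midpoint. Put
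\[
\mu_{n+1}=\mu_n+\tfrac32\delta_n,\qquad\mathcal P_{n+1}=[x,b],\qquad
p_{n+1}(r)=\max\Big\{p_n(r),\frac{\mu_{n+1}\ind\{r\le b\}}{\max\{r,x\}}\Big\}.
\]
Since $6\mu_n\ge3a/2$, we have $\mu_{n+1}/x\le\mu_n/a=p_n(a)$. So $p_{n+1}$ differs from $p_n$ only on $\mathcal I^{(n)}$, and by at most $3\delta_n$. It has the required properties, because $\sum_k\frac32\delta_k\le1/12$.

The $p_n$ converge uniformly to a channel $p$, whose maximum throughput $\mu=\lim_n\mu_n$ lies in $[\mu_n+\frac32\delta_n,\mu_n+2\delta_n]$ for every $n$. The intervals $\mathcal I^{(n)}$ are nested, so $p=p_n$ outside $\mathcal I^{(n)}$. On $\mathcal I^{(n)}$ we have
\[
rp(r)\le\lambda_n+\delta_n,\qquad0\le p-p_n\le4\delta_n,\qquad\tfrac14\le p\le\tfrac23.
\]
Thus $\mathrm{kl}(p_n,p)\le86\delta_n^2$ there, and the lemma applies to $p$ for every $n$.

At arrival rate $\lambda_n$, the slack $\eps_n$ lies in $[\delta_n/2,\delta_n]$. The lemma gives $G\ge c|\mathcal P_n|/\eps_n^2-1$ for a universal $c>0$. As $\mathcal P_n$ is fixed before $\delta_n$, we may require $\omega(s)+s^2\le c|\mathcal P_n|$ for all $s\le\delta_n$. Then $G\ge\omega(\eps_n)/\eps_n^2$.

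\subsubsection{Part 3}
Put $v=\lambda(1-\lambda)$ and $\xi(u)=(A(u)-\lambda)+(g(V(u))-S(u))$. These are bounded martingale differences, and $X(u)\ge\xi(u)-\eps$. The second summand of $\xi(u)$ is centered given the past, $A(u)$ and $V(u)$. Hence $\E\{\xi(u)^2\}\ge v$.

Let $M$ be the sum of $n$ consecutive $\xi(u)$. Then $\E\{M^2\}\ge nv$, and Azuma's inequality gives $\E\{M^4\}\lesssim n^2$. By H\"older's inequality,
\[
\E\{[M]_+\}=\tfrac12\E\{|M|\}\ge\frac{\E\{M^2\}^{3/2}}{2\,\E\{M^4\}^{1/2}}\ge cv^{3/2}\sqrt n
\]
for a universal $c>0$. By~\eqref{eq:lindley}, $\E\{Q(t)\}\ge cv^{3/2}\sqrt n-\eps n$ for every $t>n$. Take $n=\lfloor c^2v^3/(4\eps^2)\rfloor$, and note that $v\to\mu(1-\mu)>0$ as $\eps\to0$.

\subsubsection{Part 4}
The claim is trivial if $\lambda(1-\mu)=0$. Otherwise, note that $S(t)\le C(t)$ for every policy. So the backlog dominates that of the constant rate $1$. The latter is a birth--death chain with up probability $\lambda(1-\mu)$ and down probability $\mu(1-\lambda)$. Started from zero, its mean increases to the stationary mean $\lambda(1-\mu)/(\mu-\lambda)$.
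\end{document}
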